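\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Pf}{\mathcal{P}_f}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\tr}{tr}
\title{Optimality of Barycentric Projections in\\ Linear Partial Gromov-Wasserstein Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
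\maketitle

\begin{abstract}
Linear embeddings for the Gromov-Wasserstein (GW) and partial Gromov-Wasserstein (PGW) problems replace an optimal plan by its barycentric projection. Bai, Kothapalli, Du, Diaz Martin and Kolouri proved that the projected plan is again optimal when the target gauge is an inner product, and conjectured the same for squared Euclidean distances. We determine all continuous target gauges for which this statement holds. For PGW they are exactly the bi-affine gauges. For GW there is one further family, namely $a(y)+a(y')$ with $a$ monotone on every segment. We also disprove the conjecture. If the reference measure is atomless or uniform on a finite set, the conjectured statement holds for all targets if and only if the reference lies on a sphere centered at its mean. Moreover, no projection rule with values in a finite-dimensional Euclidean space repairs the conjecture, whereas adding the conditional standard deviations in new orthogonal directions does. Finally, we show that averaging the gauge over the conditional laws, which was known to preserve optimality in the finite balanced case, preserves it for PGW with arbitrary gauges.
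\end{abstract}

\section{Introduction}

\textbf{Linearized optimal transport (OT) and barycentric projection.}
Linear OT \cite{wang} represents each measure of a dataset by a transport map from one reference measure, so that $K$ measures require only $K$ transport problems. An optimal plan may split mass, and it is then replaced by the map sending each reference point to the mean of its destinations. For the quadratic cost, this \emph{barycentric projection} is an optimal map onto its own image measure \cite{ags,beier}. This fact is what allows the projected measure to stand in for the original one.

\textbf{Linearized GW and PGW.}
The GW problem \cite{memoli} compares spaces through their pairwise gauges, and the PGW problem \cite{chapel,pgw} allows mass to remain unmatched. They were linearized in \cite{beier} and \cite{lpgw} respectively, in both cases through the barycentric projection. The main theorem of Bai et al.\ \cite[Theorem 3.2]{lpgw} shows that the projection preserves PGW optimality when the target gauge is a multiple of an inner product. Their discrete embedding uses squared Euclidean distances, and in \cite[Appendix E.2]{lpgw} they conjecture that optimality is preserved for these as well. They also ask for a projection adapted to a general gauge.

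The closest other result is due to Nguyen and Tsuda \cite[Lemma 1]{nt}. For finite spaces and the balanced fused GW problem, they average the gauge matrix, as in the barycenter update of \cite{pcs}, and prove that the diagonal plan is optimal for the averaged matrix. A corresponding variance decomposition appears in \cite{wns}. Mroueh \cite{mroueh} studies a weak GW problem built from conditional means for inner products. To our knowledge, no necessary condition on the gauge or on the projection has been proved, and the conjecture has remained open.

\textbf{Contributions.}
\begin{itemize}
\item We characterize the continuous target gauges for which the barycentric projection preserves optimality, for both PGW and GW (Theorem \ref{thm:char}).
\item We disprove the squared Euclidean conjecture, and identify the atomless or uniform references for which it is true (Theorem \ref{thm:euclid}).
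\item We prove that, for powers of the Euclidean distance, every optimality-preserving projection rule reproduces the averaged gauge on well-separated conditional laws. For squared distances, a Hilbert-valued rule exists, but only in infinite dimension (Theorem \ref{thm:rigid}).
\item We extend the averaged gauge of \cite{nt} to PGW and to general measures, give a version that is a pseudo-metric, and bound the resulting error in the linear PGW discrepancy without a Monge assumption (Proposition \ref{pro:avg}).
\end{itemize}

\section{Background}

\subsection{The Gromov-Wasserstein and Partial Gromov-Wasserstein Problems}

A \textbf{gauged measure space (gm-space)} $\X=(X,g_X,\mu)$ consists of a compact metric space $X$, a bounded symmetric Borel function $g_X:X\times X\to\R$, and a finite measure $\mu$ of total mass $|\mu|$. Let $\Y=(Y,g_Y,\nu)$ be a second gm-space. We call $\X$ the \textbf{reference} and $\Y$ the \textbf{target}. We write $\Gamma_\le(\mu,\nu)$ for the measures $\gamma\ge0$ on $X\times Y$ with marginals $\gamma_X\le\mu$ and $\gamma_Y\le\nu$, and $\Gamma(\mu,\nu)$ for those with $\gamma_X=\mu$ and $\gamma_Y=\nu$. For $\lambda>0$, set
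\begin{align*}
C(\gamma;\X,\Y)&:=\int|g_X(x,x')-g_Y(y,y')|^2\,d\gamma^{\otimes2},\\
C_\lambda(\gamma;\X,\Y)&:=C(\gamma;\X,\Y)+\lambda(|\mu|^2+|\nu|^2-2|\gamma|^2).
\end{align*}
Then $GW^2(\X,\Y):=\inf_{\Gamma(\mu,\nu)}C$ when $|\mu|=|\nu|$, and $PGW^2_\lambda(\X,\Y):=\inf_{\Gamma_\le(\mu,\nu)}C_\lambda$. Among plans with fixed marginals, $C$ equals a constant minus $2F$, where
\[
F(\gamma):=\int g_X(x,x')\,g_Y(y,y')\,d\gamma^{\otimes2}.
\]
Thus the GW-optimal plans are the maximizers of $F$. We extend gauges bilinearly to signed measures by $g_Y(\alpha,\beta):=\iint g_Y\,d\alpha\,d\beta$, and identify a point $y$ with $\delta_y$.

\subsection{The Barycentric Projection}

Let $Y\subset\R^d$ be compact and convex. Denote by $m_\rho$ the mean of a probability measure $\rho$, and put $\Var(\rho):=\int\|y-m_\rho\|^2d\rho$. Disintegrate a plan as $d\gamma(x,y)=d\gamma_x(y)\,d\gamma_X(x)$. We call the probability measures $\gamma_x$ its \textbf{rows}. The \textbf{barycentric projection}, the projected plan and the projected space are
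\[
\T_\gamma(x):=m_{\gamma_x},\qquad
\widetilde\gamma:=(\id\times\T_\gamma)_\#\gamma_X,\qquad
\widetilde\Y_\gamma:=(Y,g_Y,(\T_\gamma)_\#\gamma_X).
\]
We say that $g_Y$ has the \textbf{PGW projection property} if, for all $\X$, $\nu$, $\lambda$ and every $\gamma$ optimal for $PGW_\lambda(\X,\Y)$, the plan $\widetilde\gamma$ is optimal for $PGW_\lambda(\X,\widetilde\Y_\gamma)$. The \textbf{GW projection property} is defined in the same way. In this language, \cite[Proposition 2.1(3) and Theorem 3.2(2)]{lpgw} state that $g_Y=\alpha\langle\cdot,\cdot\rangle$, $\alpha\in\R$, has both properties.

\subsection{The Linear Partial Gromov-Wasserstein Discrepancy}

Given targets $\Y^1,\Y^2$ and plans $\gamma^i\in\Gamma_\le(\mu,\nu^i)$, the \textbf{linear PGW (LPGW) discrepancy} of \cite{lpgw}, conditioned on these plans, is
\begin{equation}\label{eq:L}
L:=\inf_\gamma\ \|g_{Y^1}-g_{Y^2}\|^2_{L^2(\gamma^{\otimes2})}+\lambda(|\nu^1|^2+|\nu^2|^2-2|\gamma|^2).
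\end{equation}
Here $\gamma$ ranges over the measures on $X\times Y^1\times Y^2$ whose marginal on $X\times Y^i$ is at most $\gamma^i$, for $i=1,2$. By \cite[Theorem 3.2(3)]{lpgw}, $L$ can be computed from the projections when both plans are induced by maps.

\section{Optimality of Barycentric Projections}

We begin with a projection that works for every gauge. For $\gamma\in\Gamma_\le(\mu,\nu)$, define the \textbf{averaged gauge} and its \textbf{residual} by
\[
\bar g_\gamma(x,x'):=g_Y(\gamma_x,\gamma_{x'}),\qquad
V_\gamma:=\int|g_Y(y,y')-\bar g_\gamma(x,x')|^2\,d\gamma^{\otimes2}.
\]
Let $\overline\Y_\gamma:=(X,\bar g_\gamma,\gamma_X)$ and $\bar\gamma:=(\id\times\id)_\#\gamma_X$. Let $\hat g_\gamma$ equal $\bar g_\gamma$ off the diagonal and $0$ on it, and put $\widehat\Y_\gamma:=(X,\hat g_\gamma,\gamma_X)$.

\begin{proposition}\label{pro:avg}
For arbitrary gm-spaces and $\gamma\in\Gamma_\le(\mu,\nu)$, the following hold.
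\begin{enumerate}[(1)]
\item Averaging does not increase the optimality gap:
\begin{equation}\label{eq:gap}
C_\lambda(\bar\gamma;\X,\overline\Y_\gamma)-PGW^2_\lambda(\X,\overline\Y_\gamma)\le C_\lambda(\gamma;\X,\Y)-PGW^2_\lambda(\X,\Y).
\end{equation}
If $\gamma$ is optimal, then so is $\bar\gamma$, and
\[
PGW^2_\lambda(\X,\Y)=PGW^2_\lambda(\X,\overline\Y_\gamma)+V_\gamma+\lambda(|\nu|^2-|\gamma|^2).
\]
\item If $g_X,g_Y\ge0$ and $g_X$ vanishes on the diagonal, then \eqref{eq:gap} also holds with $\widehat\Y_\gamma$ in place of $\overline\Y_\gamma$. If $g_Y=d_Y^s$ for a metric $d_Y$ and $s\ge1$, then $\hat g_\gamma^{1/s}$ is a pseudo-metric.
\item With $L$ as in \eqref{eq:L} and
\[
\bar L:=\inf_{\mu'\le\gamma^1_X\wedge\gamma^2_X}\|\bar g_{\gamma^1}-\bar g_{\gamma^2}\|^2_{L^2(\mu'^{\otimes2})}+\lambda(|\nu^1|^2+|\nu^2|^2-2|\mu'|^2),
\]
we have $|L^{1/2}-\bar L^{1/2}|\le V_{\gamma^1}^{1/2}+V_{\gamma^2}^{1/2}$.
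\end{enumerate}
Parts (1) and (2) also hold for GW, with $\gamma\in\Gamma(\mu,\nu)$ and the terms in $\lambda$ removed.
\end{proposition}

The proof, in Appendix \ref{app:avg}, uses the composition of plans from \cite{nt,lpgw}. For finite spaces and GW, the optimality of $\bar\gamma$ is the result of \cite{nt}. If the plans are induced by maps, the residuals vanish and part (3) recovers \cite[Theorem 3.2(3)]{lpgw}.

Our main theorem says when the ordinary projection may be used instead. A gauge is \textbf{bi-affine} if it is affine in each variable.

\begin{theorem}\label{thm:char}
Let $Y\subset\R^d$ be compact and convex, and let $g_Y$ be continuous and symmetric.
\begin{enumerate}[(1)]
\item $g_Y$ has the PGW projection property if and only if it is bi-affine.
\item $g_Y$ has the GW projection property if and only if it is bi-affine or $g_Y(y,y')=a(y)+a(y')$ for a function $a$ that is monotone on every segment in $Y$.
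\end{enumerate}
When a property fails, it fails for finitely supported measures with a unique optimal plan. In (1) the reference can be taken to have two points. In (2) it can be taken in $\R^2$ with the inner product gauge.
\end{theorem}

The proof is in Appendix \ref{app:char}. For the gauges in the theorem, each function $g_Y(y,\cdot)$ is monotone on segments. Hence, unless $Y$ is a point, \emph{no positive power of a continuous metric, and no Gaussian kernel, has either property}.

The conjecture of \cite{lpgw} restricts the reference gauge as well, so it requires a separate argument. Write $\sd_\mu$ for the standard deviation under $\mu$.

\begin{theorem}\label{thm:euclid}
Let $\mu,\nu$ be compactly supported probability measures on Euclidean spaces, both with the squared Euclidean gauge, and let $u(x):=\|x-m_\mu\|^2$.
\begin{enumerate}[(1)]
\item If $\gamma$ is GW-optimal and $v(x):=\Var(\gamma_x)$, then
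\[
C(\widetilde\gamma;\X,\widetilde\Y_\gamma)-GW^2(\X,\widetilde\Y_\gamma)\le8\,\sd_\mu(u)\,\sd_\mu(v).
\]
\item Suppose $\mu$ is atomless or uniform on a finite set. Then $\widetilde\gamma$ is optimal for every target, in every dimension, and every GW-optimal $\gamma$ if and only if $u$ is constant $\mu$-a.e.
\item There are measures $\mu,\nu$ on $\R$, with three and four atoms, whose unique optimal plan $\gamma$ satisfies
\[
GW(\X,\widetilde\Y_\gamma)=0<C(\widetilde\gamma;\X,\widetilde\Y_\gamma).
\]
Such measures also exist when both gauges are $|\cdot-\cdot|^s$, for any $s>0$.
\end{enumerate}
The counterexamples in (2) and (3) are also counterexamples for $PGW_\lambda$ when $\lambda$ is large.
\end{theorem}

The proof is in Appendix \ref{app:euclid}. In particular, the conjecture fails for every reference with a density.

\begin{remark}
Part (2) needs a hypothesis on the weights. Suppose $\mu=\sum p_i\delta_{x_i}$ is supported on the vertices of a regular simplex. Then $F(\gamma)$ is a positive multiple of $g_Y(\nu,\nu)-\sum p_i^2g_Y(\gamma_{x_i},\gamma_{x_i})$. So every plan induced by a map is optimal, whatever the $p_i$.
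\end{remark}

One might hope to rescue the conjecture by replacing the mean with a median, a Fr\'echet mean or some other summary of the row. To treat all such choices, fix $s>0$, give every Euclidean space the gauge $g=\|\cdot-\cdot\|^s$, and let $\Pf$ be the set of finitely supported probability measures on $\R^d$. A \textbf{projection rule} consists of a set $Z\supset\R^d$, a symmetric function $h:Z\times Z\to\R$ extending $g$, and a map $b:\Pf\to Z$ with $b(\delta_y)=y$. No regularity is assumed.

The rule is \textbf{admissible} if the following holds whenever $\mu$ and $\nu$ are finitely supported and have a unique GW-optimal plan $\gamma$: the map $x\mapsto b(\gamma_x)$ is GW-optimal from $\mu$ to its image measure, with target gauge $h$. Call $\alpha,\rho\in\Pf$ \textbf{well separated} if the distance between their supports exceeds three times the diameter of each support.

\begin{theorem}\label{thm:rigid}
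\begin{enumerate}[(1)]
\item For every $s>0$, every admissible rule satisfies
\[
h(b(\alpha),b(\rho))=\iint\|y-y'\|^s\,d\alpha(y)\,d\rho(y')
\]
for all well-separated $\alpha,\rho$. It is enough to assume admissibility for three-point references on the line.
\item Let $s=2$, let $Z$ be a real Hilbert space containing $\R^d$ as a subspace, and let $h$ be its squared distance. Every admissible rule has the form $b(\rho)=m_\rho+w_\rho$, where
\[
w_\rho\perp\R^d,\qquad \|w_\rho\|^2=\Var(\rho),\qquad w_\alpha\perp w_\rho\ \text{ for well-separated }\alpha,\rho.
\]
In particular, $Z$ is infinite-dimensional.
\item Let $s=2$, and let $(e_\rho)$ be the standard basis of $\ell^2(\Pf)$. The rule
\[
b(\rho)=\big(m_\rho,\sqrt{\Var(\rho)}\,e_\rho\big)\in\R^d\oplus\ell^2(\Pf)
\]
is admissible. In fact, it preserves the optimality of every GW- or PGW-optimal plan between finitely supported measures.
\end{enumerate}
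\end{theorem}

The proof is in Appendix \ref{app:rigid}. By Lemma \ref{lem:large}, parts (1) and (2) also apply to any rule that preserves PGW optimality for all $\lambda$.

\subsection{The projection in the discrete setting}

Let $\gamma\in\R_+^{n\times m}$ be a plan, with its zero rows deleted. Let $D=\mathrm{diag}(\gamma1_m)$, and let $G$ be the gauge matrix of the target. The matrix of $\bar g_\gamma$ is $D^{-1}\gamma G\gamma^\top D^{-1}$. For the squared Euclidean gauge, write $\widetilde y_i$ and $v_i$ for the mean and variance of row $i$. Then
\begin{equation}\label{eq:corr}
\bar g_\gamma(x_i,x_j)=\|\widetilde y_i-\widetilde y_j\|^2+v_i+v_j.
\end{equation}
Thus $\widehat\Y_\gamma$ is the point cloud $(\widetilde y_i,\sqrt{v_i}\,e_i)\in\R^{d+n}$. Compared with the embedding of \cite{lpgw}, it requires only the $n$ additional numbers $v_i$.

\section{An Example}

\textbf{Setup.}
Take the squared distance on $\R$, let $p=1/25$, and set
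\[
\mu=(1-2p)\delta_0+p\delta_1+p\delta_2,\qquad
\nu=(1-2p)\delta_0+p\delta_2+\tfrac p2\delta_{-3}+\tfrac p2\delta_5.
\]
Let $\gamma$ have the rows $\delta_0$, $\delta_2$ and $\frac12(\delta_{-3}+\delta_5)$ at $0$, $1$ and $2$.

\textbf{Optimality of $\gamma$.}
For an arbitrary plan, let $m_i$ and $q_i$ be the first and second moments of the row at $i\in\{1,2\}$. Both measures have mean $3p$, and expanding the squares gives
\[
\frac{F}{2p}=\text{const}+(1-6p)(q_1+q_2)+(3-6p)q_2-6p(m_1+4m_2)+2p(m_1+2m_2)^2.
\]
Put $A=21-q_1-q_2$ and $B=17-q_2$. Both are nonnegative, and they vanish together only at $\gamma$.

The sum of the two rows arises from $\delta_2+\frac12(\delta_{-3}+\delta_5)$ by moving mass to $0$, so $|m_1+m_2-3|\le A/2$. The row at $2$ arises from $\frac12(\delta_{-3}+\delta_5)$ by moving mass to $\{0,2\}$. Each such move $y\to y'$ has $|y-y'|\le y^2-y'^2$, so $|m_2-1|\le B$. Also $-3\le m_1+2m_2\le8$, whence $(m_1+2m_2)^2-16\le12(A/2+B)$. Therefore
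\[
\frac{F-F(\gamma)}{2p}\le-(1-21p)A-(3-48p)B,
\]
and $\gamma$ is the unique optimal plan.

\textbf{Comparison of the projections.}
The map $\T_\gamma$ fixes $0$ and interchanges $1$ and $2$. The projected space is therefore the reference itself, yet $\widetilde\gamma$ has cost $828/625$. In contrast, $\widehat\Y_\gamma$ is the planar cloud $(0,0),(2,0),(1,4)$, and the map onto it is optimal by Proposition \ref{pro:avg}(2).

\section{Summary}

The barycentric projection preserves PGW optimality exactly for bi-affine target gauges, and GW optimality for one additional family. For squared Euclidean distances it fails, and so does every other finite-dimensional Euclidean rule. The variance correction \eqref{eq:corr} restores optimality. We have not extended Theorem \ref{thm:euclid}(2) to references with arbitrary weights, nor determined the values of an admissible rule on pairs of rows that are not well separated.

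\appendix

\section{Notation and Related Lemmas}

We write $g=g_Y$ and $g[\alpha]:=g(\alpha,\cdot)$. Multiplying both measures by a constant does not affect GW optimality, so we do not normalize masses. Every symmetric matrix is the restriction of a bilinear form to the vertices of a simplex. Our finite references therefore fit the setting of \cite{lpgw}, where spaces are convex and gauges continuous.

A function $f$ \textbf{separates} a family of finitely supported measures if the intervals $[\min_{\supp\alpha}f,\max_{\supp\alpha}f]$, for $\alpha$ in the family, are pairwise disjoint. The four lemmas below are standard. For the third, see for instance \cite{bf}.

\begin{lemma}\label{lem:pull}
Let $\Phi:X\to Z$ be Borel, let $h$ be a gauge on $Z$, and let $\eta\le\mu$. The GW and PGW problems from $\X$ to $(Z,h,\Phi_\#\eta)$ have the same values as those from $\X$ to $(X,h(\Phi,\Phi),\eta)$. The plan $(\id\times\Phi)_\#\eta$ in the former has the same cost as $(\id\times\id)_\#\eta$ in the latter.
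\end{lemma}
\begin{proof}
Pushing the second coordinate forward by $\Phi$ preserves mass and cost. Every plan $\pi'$ for the first target is obtained in this way, from $\int\delta_x\otimes\eta_z\,d\pi'(x,z)$, where $(\eta_z)$ disintegrates $\eta$ along $\Phi$.
\end{proof}

\begin{lemma}\label{lem:large}
If $|\mu|=|\nu|$ and $2\lambda>\sup|g_X-g_Y|^2$, then PGW and GW have the same optimal plans.
\end{lemma}
\begin{proof}
Up to a constant, $C_\lambda(\gamma)=\int(|g_X-g_Y|^2-2\lambda)\,d\gamma^{\otimes2}$, and the integrand is negative. If $t=|\mu|-|\gamma|>0$, then adding $t^{-1}(\mu-\gamma_X)\otimes(\nu-\gamma_Y)$ to $\gamma$ gives a plan in $\Gamma(\mu,\nu)$ of strictly smaller cost.
\end{proof}

\begin{lemma}\label{lem:sharp}
Let $\ell$ be linear on a polytope $P$, with set of maximizers $P_0$. There is $\kappa>0$ such that, for every $\kappa$-Lipschitz function $G$ on $P$, all maximizers of $\ell+G$ lie in $P_0$.
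\end{lemma}
\begin{proof}
Write a point as a convex combination of vertices, with total weight $t$ on the vertices outside $P_0$. Its distance to $P_0$ is at most $t\diam P$, while $\max\ell-\ell$ is at least a fixed positive multiple of $t$. Thus $\ell\le\max\ell-2\kappa\dist(\cdot,P_0)$ for some $\kappa>0$. Comparing a point with its nearest point in $P_0$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:sort}
Suppose $f$ separates $\nu_1,\dots,\nu_k$, and the distinct numbers $u_1,\dots,u_k$ are in the same order as the corresponding intervals. Among $\nu'_j\ge0$ with $|\nu'_j|=|\nu_j|$ and $\sum\nu'_j=\sum\nu_j$, the sum $\sum u_j\int f\,d\nu'_j$ is maximal only when $\nu'_j=\nu_j$ for all $j$.
\end{lemma}
\begin{proof}
Assume $u_1<\dots<u_k$. Up to a constant, the sum is $\sum_{l\ge2}(u_l-u_{l-1})\int f\,d(\sum_{j\ge l}\nu'_j)$. The $l$-th integral is maximal exactly when $\sum_{j\ge l}\nu'_j=\sum_{j\ge l}\nu_j$.
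\end{proof}

\section{Proof of Proposition \ref{pro:avg}}\label{app:avg}

\subsection{Part (1)}
Write $\bar g=\bar g_\gamma$ and $w(z,z'):=\iint|g-\bar g(z,z')|^2\,d\gamma_z\,d\gamma_{z'}\ge0$, so that $V_\gamma=\int w\,d\gamma_X^{\otimes2}$. Given $\pi\in\Gamma_\le(\mu,\gamma_X)$ with second marginal $\pi_2$, define
\[
\pi^\uparrow:=\int\delta_x\otimes\gamma_z\,d\pi(x,z).
\]
It has the same first marginal as $\pi$, and its second marginal is $\int\gamma_z\,d\pi_2\le\gamma_Y$. Hence $\pi^\uparrow\in\Gamma_\le(\mu,\nu)$, and $\bar\gamma^\uparrow=\gamma$. For every real $c$,
\[
\iint|c-g|^2\,d\gamma_z\,d\gamma_{z'}=|c-\bar g(z,z')|^2+w(z,z').
\]
Take $c=g_X(x,x')$ and integrate against $\pi^{\otimes2}$. Since $\pi_2\le\gamma_X$, we obtain
\begin{equation}\label{eq:lift}
C_\lambda(\pi^\uparrow;\X,\Y)\le C_\lambda(\pi;\X,\overline\Y_\gamma)+V_\gamma+\lambda(|\nu|^2-|\gamma|^2),
\end{equation}
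with equality for $\pi=\bar\gamma$. Subtracting \eqref{eq:lift} from this equality and taking the supremum over $\pi$ gives \eqref{eq:gap}. If $\gamma$ is optimal, the equality is the stated identity. In the balanced case, $\pi\in\Gamma(\mu,\mu)$ implies $\pi^\uparrow\in\Gamma(\mu,\nu)$, and the same argument applies.

\subsection{Part (2)}
For $\pi\in\Gamma_\le(\mu,\gamma_X)$,
\begin{align*}
C(\pi;\X,\widehat\Y_\gamma)-C(\pi;\X,\overline\Y_\gamma)
&=\int_{\{z=z'\}}\big(2g_X(x,x')\bar g(z,z')-\bar g(z,z')^2\big)\,d\pi^{\otimes2}\\
&\ge-\int_{\{z=z'\}}\bar g^2\,d\gamma_X^{\otimes2}.
\end{align*}
Equality holds for $\pi=\bar\gamma$, because then $z=z'$ forces $x=x'$. So the optimality gap of $\bar\gamma$ for $\widehat\Y_\gamma$ is at most its gap for $\overline\Y_\gamma$.

For three distinct points, the triangle inequality for $\hat g_\gamma^{1/s}$ follows from that of $d_Y$ and Minkowski's inequality in $L^s(\gamma_x\otimes\gamma_{x'}\otimes\gamma_{x''})$. It is trivial if two of the points coincide.

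\subsection{Part (3)}
Given $\mu'\le\gamma^1_X\wedge\gamma^2_X$, the measure $\gamma=\int\delta_x\otimes\gamma^1_x\otimes\gamma^2_x\,d\mu'(x)$ is feasible in \eqref{eq:L}. Conditionally on $(x,x')$, the variables $g_{Y^1}$ and $g_{Y^2}$ are independent, with means $\bar g_{\gamma^1}$ and $\bar g_{\gamma^2}$. Hence $L\le\bar L+V_{\gamma^1}+V_{\gamma^2}$.

Conversely, let $\gamma$ be feasible in \eqref{eq:L}, and let $\mu'$ be its marginal on $X$. Then $\mu'\le\gamma^1_X\wedge\gamma^2_X$, and Minkowski's inequality gives
\[
\|\bar g_{\gamma^1}-\bar g_{\gamma^2}\|_{L^2(\mu'^{\otimes2})}\le\|g_{Y^1}-g_{Y^2}\|_{L^2(\gamma^{\otimes2})}+V_{\gamma^1}^{1/2}+V_{\gamma^2}^{1/2}.
\]
The two mass penalties are the same number $P\ge0$, and $\sqrt{(a+e)^2+P}\le\sqrt{a^2+P}+e$ for $a,e\ge0$. Thus $\bar L^{1/2}\le L^{1/2}+V_{\gamma^1}^{1/2}+V_{\gamma^2}^{1/2}$. \qed

\section{Proof of Theorem \ref{thm:char}}\label{app:char}

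\subsection{Parts (1) and (2): Sufficiency}
If $g$ is bi-affine, then $\bar g_\gamma(x,x')=g(\T_\gamma(x),\T_\gamma(x'))$. Both properties follow from Proposition \ref{pro:avg}(1) and Lemma \ref{lem:pull}.

Now let $g(y,y')=a(y)+a(y')$, with $a$ monotone on segments. For balanced plans,
\[
F(\gamma)=2\int e(x)a(y)\,d\gamma,\qquad e(x):=\int g_X(x,x')\,d\mu(x').
\]
Every coupling of $e_\#\mu$ and $a_\#\nu$ lifts to a coupling of $\mu$ and $\nu$, by disintegration. A coupling of two compactly supported measures on $\R$ maximizes the integral of the product of the coordinates if and only if its support is a nondecreasing subset of $\R^2$ \cite[Chapter 2]{sant}.

So, if $\gamma$ is optimal, then for $x,x'$ outside a $\mu$-null set,
\[
e(x)<e(x')\quad\Longrightarrow\quad\max_{\supp\gamma_x}a\le\min_{\supp\gamma_{x'}}a.
\]
The sublevel and superlevel sets of $a$ are closed and convex. Hence $a(\T_\gamma(x))$ lies between the minimum and the maximum of $a$ on $\supp\gamma_x$. It follows that $e(x)<e(x')$ implies $a(\T_\gamma(x))\le a(\T_\gamma(x'))$. By the same criterion, $\widetilde\gamma$ is optimal.

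\subsection{Part (1): Necessity}
Let $\rho$ be a finitely supported probability measure on $Y$, and put $A=g(\rho,\rho)$ and $B=g(m_\rho,m_\rho)$. We claim that $A=B$. Suppose not. Let $M=\max|g|$, and choose $\lambda>2M^2$. Take $\nu=\rho$ and $\mu=\delta_{x_1}+\delta_{x_2}$, with
\[
g_X(x_1,x_1)=A,\qquad g_X(x_2,x_2)=B,\qquad g_X(x_1,x_2)=M+2\sqrt\lambda.
\]
A plan has the form $\delta_{x_1}\otimes\sigma_1+\delta_{x_2}\otimes\sigma_2$ with $\sigma_1+\sigma_2\le\rho$. It is optimal when it maximizes $W:=\int(2\lambda-|g_X-g|^2)\,d\gamma^{\otimes2}$. The kernels $w_i:=2\lambda-|g_X(x_i,x_i)-g|^2$ take values in $(0,2\lambda]$, and
\[
W\le w_1(\sigma_1,\sigma_1)+w_2(\sigma_2,\sigma_2)-4\lambda|\sigma_1||\sigma_2|.
\]
If $|\sigma_2|\le|\sigma_1|$, then $W\le w_1(\sigma_1,\sigma_1)\le w_1(\rho,\rho)$, with equality only if $\sigma_1=\rho$. If $|\sigma_1|<|\sigma_2|$, then $W\le w_2(\rho,\rho)=w_1(\rho,\rho)-(A-B)^2$. So $\delta_{x_1}\otimes\rho$ is the unique optimal plan.

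Its projection $\delta_{(x_1,m_\rho)}$ has $C=(A-B)^2>0$, whereas $\delta_{(x_2,m_\rho)}$ has the same mass and $C=0$. This contradicts the projection property and proves the claim.

For $z\in Y$, the measures $\frac12(\rho+\delta_z)$ and $\frac12(\delta_{m_\rho}+\delta_z)$ have the same mean. Applying the claim to both gives
\[
g(\rho,\rho)+2g(\rho,z)=g(m_\rho,m_\rho)+2g(m_\rho,z).
\]
Hence $g(\rho,z)=g(m_\rho,z)$ for all $\rho$ and $z$, which means that $g$ is bi-affine.

\subsection{Part (2): Necessity}
We assume the GW projection property only for finite references in $\R^2$ with the inner product gauge, finitely supported targets, and unique optimal plans. We first turn it into an order-preservation statement. We then show that the functions $g[z]$ are monotone on segments, and finally that they are affine.

\paragraph{Related lemmas.}

\begin{lemma}\label{lem:test}
Let $\rho_1,\dots,\rho_n$ be finitely supported probability measures on $Y$, with means $m_i$ and weights $p_i>0$. Partition the indices into blocks $B_1,\dots,B_k$, and put
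\[
\nu_j=\sum_{i\in B_j}p_i\rho_i,\qquad \widetilde\nu_j=\sum_{i\in B_j}p_i\delta_{m_i},\qquad \nu=\sum_j\nu_j.
\]
For real numbers $c_j$, let $f=\sum c_jg[\nu_j]$ and $\widetilde f=\sum c_jg[\widetilde\nu_j]$. Suppose that $g[\nu]$ separates $\nu_1,\dots,\nu_k$, and that $f$ separates the $\rho_i$ within each block. Then, for $i,i'$ in the same block,
\[
\int f\,d\rho_i<\int f\,d\rho_{i'}\quad\Longrightarrow\quad\widetilde f(m_i)\le\widetilde f(m_{i'}).
\]
\end{lemma}
\begin{proof}
Let $j(i)$ be the block containing $i$. Put $u_j=g(\nu,\nu_j)/|\nu_j|$ and $v_i=\int f\,d\rho_i$. For $\delta,\varepsilon\in(0,1]$, place mass $p_i$ at the point
\[
x_i=\big(1+\delta u_{j(i)},\ \delta(c_{j(i)}+\varepsilon v_i)\big)\in\R^2.
\]
These points are distinct. For a plan to $\nu$ with rows $\sigma_i$, set
\[
U=\sum p_iu_{j(i)}\sigma_i,\qquad S=\sum p_ic_{j(i)}\sigma_i,\qquad W=\sum p_iv_i\sigma_i.
\]
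Then
\begin{equation}\label{eq:Ftest}
F=g(\nu,\nu)+2\delta\,g(\nu,U)+\delta^2\big(g(U,U)+g(S+\varepsilon W,S+\varepsilon W)\big).
\end{equation}
By Lemma \ref{lem:sort}, the linear function $g(\nu,U)$ is maximal exactly on the face $P_0$ where $\sum_{i\in B_j}p_i\sigma_i=\nu_j$ for all $j$. By Lemma \ref{lem:sharp}, we can fix $\delta$ so that all maximizers of $F$ lie in $P_0$, for every $\varepsilon\in(0,1]$.

On $P_0$, the measures $U$ and $S=\sum c_j\nu_j$ are constant, so
\[
F=\text{const}+2\delta^2\varepsilon\Big(\int f\,dW+\frac\varepsilon2\,g(W,W)\Big).
\]
Lemma \ref{lem:sort}, applied in each block, shows that $\int f\,dW$ is maximal on $P_0$ only at $(\sigma_i)=(\rho_i)$. By Lemma \ref{lem:sharp}, for all small $\varepsilon$ this is the unique optimal plan. By assumption, the projected plan with rows $\delta_{m_i}$ is then optimal too.

In the projected plan, let rows $i$ and $i'$ exchange mass $t=\min(p_i,p_{i'})$. Formula \eqref{eq:Ftest} applies with $\sum\widetilde\nu_j$ in place of $\nu$, and the exchange leaves $U$ and $S=\sum c_j\widetilde\nu_j$ unchanged. Thus $F$ changes by
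\[
2\delta^2\varepsilon\,t\,(v_{i'}-v_i)\big(\widetilde f(m_i)-\widetilde f(m_{i'})\big)+O(\varepsilon^2).
\]
This must be nonpositive for all small $\varepsilon$, which gives the conclusion.
\end{proof}

Call $y$ and $y'$ \textbf{equivalent} if $g[y]=g[y']$.

\begin{lemma}\label{lem:anchors}
Every finite set $Z_0$ of pairwise inequivalent points is contained in a finite set $Z\subset Y$ carrying a measure $\omega=\sum_{z\in Z}\omega_z\delta_z$, with all $\omega_z>0$, such that $g[\omega]$ is injective on $Z$.
\end{lemma}
\begin{proof}
Enlarge $Z_0$ to a finite set $Z_1$ on which the functions $g[z]$, $z\in Z_0$, are distinct. Group the points $z\in Z_1$ according to the restriction $g[z]|_{Z_1}$. Let $Z\supset Z_0$ contain exactly one point of each group.

For distinct $z,z'\in Z$ there is $w\in Z_1$ with $g(z,w)\ne g(z',w)$. By symmetry of $g$, we may replace $w$ by its representative in $Z$. So the weights for which $g[\omega]$ is not injective on $Z$ lie in finitely many hyperplanes.
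\end{proof}

\paragraph{Step 1: every $f\in\mathcal V:=\mathrm{span}\{g[z]:z\in Y\}$ is monotone on segments.}
Suppose not. After changing the sign of $f$ if necessary, there is a segment $(y_t)_{t\in[0,1]}$ on which the maximum of $f$ exceeds both endpoint values. Write $f=\sum_{z\in Z}c_zg[z]$, with $Z$ and $\omega$ as in Lemma \ref{lem:anchors}.

The function $\varepsilon\mapsto\max_t(f+\varepsilon g[\omega])(y_t)$ is convex, and the value of $g[\omega]$ at any maximizer is a subgradient. Replace $f$ by $f+\varepsilon g[\omega]$, where $\varepsilon$ is a small point of differentiability. We may then also assume that $g[\omega]$ takes a single value $\xi$ at all maximizers of $f$ on the segment.

Let $M$ be the maximum, and let $t_-,t_+\in(0,1)$ be the first and last parameters at which it is attained. For $r<M$ close to $M$, let $t_-(r)$ be the largest $t<t_-$ with $f(y_t)=r$, and let $t_+(r)$ be the smallest $t>t_+$ with $f(y_t)=r$. Then $t_\pm(r)\to t_\pm$ as $r\uparrow M$.

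Choose $r<r'<M$ outside $f(Z)$. Let $\rho$ be the probability measure on $\{y_{t_-(r)},y_{t_+(r)}\}$ with mean $y_{t_-}$, and let $y'=y_{t_-(r')}$. Take $r$ so close to $M$ that, on $\supp\rho\cup\{y'\}$, the function $g[\omega]$ differs from $\xi$ by less than one third of the distance from $\xi$ to any other element of $g[\omega](Z)$.

We apply Lemma \ref{lem:test} to the rows $\delta_z$, $z\in Z$, with weights $\omega_z$, and to the rows $\rho$ and $\delta_{y'}$ with a small weight $\tau$. Each $\delta_z$ lies in a different block, whose coefficient is $c_z/\omega_z$. If some $z$ has $g[\omega](z)=\xi$, the two light rows join its block. Otherwise they form a new block with coefficient $0$.

As $\tau\to0$, we have $g[\nu]\to g[\omega]$, and the two functions $f_\tau,\widetilde f_\tau$ of the lemma tend to $f$. On the rows of the block containing $\rho$, the function $f$ takes the distinct constant values $r$, $r'$ and possibly $f(z)$. So both separation hypotheses hold for small $\tau$, and the lemma gives $\widetilde f_\tau(y_{t_-})\le\widetilde f_\tau(y')$. Letting $\tau\to0$ yields $M\le r'$, a contradiction.

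\paragraph{Step 2: if $D:=g[y_1]-g[y_0]$ is not constant on $Y$, then every $g[z]$ is affine on $[y_0,y_1]$.}
Put $y_t=(1-t)y_0+ty_1$. Choose $w$ with $D(w)\ne0$, and define the continuous function
\[
\theta(t):=\frac{g(w,y_t)-g(w,y_0)}{D(w)},\qquad\theta(0)=0,\quad\theta(1)=1.
\]
For each $z$, the function $g[z]-\frac{D(z)}{D(w)}g[w]$ has equal values at $y_0$ and $y_1$. By Step 1 it is constant on the segment. Therefore
\begin{equation}\label{eq:theta}
g[y_t]=g[y_0]+\theta(t)D.
\end{equation}
It suffices to show that $\theta$ is affine near each $t_*\in(0,1)$.

Choose $\beta\ne D(y_{t_*})$ strictly between two values of $D$. Since $Y$ is connected, there is a point $q$ with $D(q)=\beta$ that is a limit of points where $D>\beta$. As $D\in\mathcal V$, the points $q$ and $y_{t_*}$ are inequivalent. By \eqref{eq:theta}, the segment meets infinitely many equivalence classes. So we can choose $z_0,z_1$ on it such that $y_{t_*},q,z_0,z_1$ are pairwise inequivalent. Apply Lemma \ref{lem:anchors} to these four points to obtain $Z$ and $\omega$.

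Form one block of mass $\omega_z$ for each $z\in Z$, as follows.
\begin{itemize}
\item The block of $y_{t_*}$ has a single row $\rho$, supported on two points $y_t$ with $t$ in an interval $I$ around $t_*$.
\item The block of $q$ has the two rows $\delta_q$ and $\delta_{q'}$ with equal weights, where $D(q')>D(q)$.
\item Every other block has the single row $\delta_z$.
\end{itemize}
By continuity, we can fix $I$ so small and $q'$ so close to $q$ that $g[\nu]$ separates the blocks for every such $\rho$.

Write $m_\rho=y_{\bar t}$, and let $\bar\theta$ be the $\rho$-average of $\theta$. Suppose $\bar\theta\ne\theta(\bar t)$, and choose $\vartheta$ strictly between these two numbers. By \eqref{eq:theta}, the function $g[y_0]+\vartheta D$ is a linear combination of $g[z_0]$ and $g[z_1]$. Hence, using only the blocks of $y_{t_*}$, $z_0$ and $z_1$, we can choose the coefficients in Lemma \ref{lem:test} so that
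\[
f=g[\rho]-g[y_0]-\vartheta D=(\bar\theta-\vartheta)D,\qquad \widetilde f=(\theta(\bar t)-\vartheta)D.
\]
These two functions order $q$ and $q'$ strictly and in opposite ways, contradicting the lemma. Thus $\bar\theta=\theta(\bar t)$ for every such $\rho$, so $\theta$ is affine on $I$.

\paragraph{Step 3: conclusion.}
Suppose first that $g[y_1]-g[y_0]$ is constant for all $y_0,y_1$. Fix $z_0\in Y$ and put $a=g[z_0]-\frac12g(z_0,z_0)$. Then $g(y,y')=a(y)+a(y')$, and $a$ is monotone on segments by Step 1.

Otherwise some $E=g[z_1]-g[z_0]$ is not constant. By symmetry of $g$,
\[
E(y_1)-E(y_0)=(g[y_1]-g[y_0])(z_1)-(g[y_1]-g[y_0])(z_0).
\]
If $E(y_0)\ne E(y_1)$, Step 2 therefore shows that every $g[z]$, and hence $E$, is affine on $[y_0,y_1]$. If $E(y_0)=E(y_1)$, then $E$ is constant on that segment by Step 1.

So $E$ is a nonconstant affine function, and the pairs with $E(y_0)\ne E(y_1)$ are dense in $Y\times Y$. By continuity, every $g[z]$ is affine on every segment. Thus $g$ is bi-affine. \qed

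\section{Proof of Theorem \ref{thm:euclid}}\label{app:euclid}

The assertion about PGW follows from Lemma \ref{lem:large}, applied before and after projection. In parts (1) and (2) we translate $\mu$ so that $m_\mu=0$. A \textbf{self-coupling} is a random pair $(x,z)$ with both marginals equal to $\mu$. By Lemma \ref{lem:pull}, the projected problem can be studied over self-couplings, with $\widetilde\gamma$ corresponding to $x=z$.

\subsection{Part (1)}
For a self-coupling, let $\widetilde F$ and $\bar F$ be the values of $F$ for the target gauges $\|\T_\gamma(z)-\T_\gamma(z')\|^2$ and $\bar g_\gamma(z,z')$. The second gauge exceeds the first by $v(z)+v(z')$, and $\int\|x-x'\|^2d\mu(x')=u(x)+\E u$. Hence
\[
\widetilde F=\bar F-2\,\E[u(x)v(z)]+\text{const}.
\]
By Proposition \ref{pro:avg}(1), $\bar F$ is maximal at $x=z$. So $\widetilde F$ exceeds its value at $x=z$ by at most
\[
2\,\mathrm{Cov}(u(x),v(x))-2\,\mathrm{Cov}(u(x),v(z))\le4\,\sd_\mu(u)\,\sd_\mu(v).
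\]
Since $C=\text{const}-2F$, part (1) follows.

\subsection{Part (2)}
If $u$ is constant, apply part (1). Suppose now that $u$ is not constant. After restricting to the span of $\supp\mu$, we may assume that $\mu$ lives on $\R^{d_0}$ and that $\Sigma=\E[xx^\top]$ has smallest eigenvalue $\eta>0$. Matrix norms are Frobenius norms unless marked otherwise.

For centered marginals, expanding the squares gives the well-known formula (see \cite{zgms})
\begin{equation}\label{eq:J}
F=\text{const}+2J,\qquad J:=\E\big[\|x\|^2\|y\|^2\big]+2\|\E[xy^\top]\|^2.
\end{equation}
For a self-coupling, put
\[
N=\E[xz^\top],\qquad \Delta=\E\|x-N\Sigma^{-1}z\|^2,\qquad \Theta=\E(u(x)-u(z))^2.
\]
The first inequality below is a variant of the Procrustes bounds used in low-rank matrix recovery \cite{tu}.

\begin{lemma}\label{lem:reg}
We have $\|\Sigma\|^2-\|N\|^2\ge\frac\eta2\Delta$. Moreover, every bounded random vector $w$ with $\E[zw^\top]=0$ satisfies $\|\E[xw^\top]\|^2\le\Delta\,\|\E[ww^\top]\|_{op}$.
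\end{lemma}
\begin{proof}
Let $P=\Sigma^{-1/2}N\Sigma^{-1/2}$. By Cauchy--Schwarz, $\|P\|_{op}\le1$. Also $\Delta=\tr(\Sigma(I-PP^\top))$, and
\[
\|N\|^2=\langle\Sigma P,P\Sigma\rangle\le\tfrac12\|\Sigma P\|^2+\tfrac12\|\Sigma\|^2.
\]
Therefore $\|\Sigma\|^2-\|N\|^2\ge\frac12\tr(\Sigma^2(I-PP^\top))\ge\frac\eta2\Delta$. For the second claim, note that $\E[xw^\top]=\E[(x-N\Sigma^{-1}z)w^\top]$, and apply Cauchy--Schwarz to each row.
\end{proof}

\begin{lemma}\label{lem:realize}
Let $\psi$ be a bounded Borel function with $\int\psi\,d\mu=0$. Suppose there is $K\ge0$ such that every self-coupling satisfies
\begin{equation}\label{eq:psi}
\|\E[x\psi(z)]\|^2-\|\E[z\psi(z)]\|^2\le\tfrac\eta4\Delta+\tfrac K4\Theta.
\end{equation}
Then there are a compactly supported target and an optimal plan whose barycentric projection is $z\mapsto(z,\psi(z),0)$.
\end{lemma}
\begin{proof}
Put $R(z)=(\|\psi\|_\infty^2-\psi(z)^2+Ku(z))^{1/2}$, and choose a positive integer $k\ge4\|R\|_\infty^2/\eta$. Let $z\sim\mu$, and let $\xi$ be independent of $z$ and uniform on $\{\pm e_1,\dots,\pm e_k\}$. Let $\nu$ be the law of
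\[
y=(z,\psi(z),R(z)\xi),
\]
and let $\gamma$ be the law of $(z,y)$. Then $\nu$ is centered, $\gamma$ has the stated projection, and $\|y\|^2=(1+K)u(z)+\|\psi\|_\infty^2$.

Any coupling $(x,y)$ of $\mu$ and $\nu$ induces a self-coupling $(x,z)$, where $z$ is the first component of $y$. The last component $w=R(z)\xi$ satisfies $\E[zw^\top]=0$ and $\|\E[ww^\top]\|_{op}\le\eta/4$. By \eqref{eq:J}, Lemma \ref{lem:reg} and \eqref{eq:psi},
\begin{align*}
J-J(\gamma)&=-\tfrac{1+K}2\Theta-2(\|\Sigma\|^2-\|N\|^2)\\
&\qquad+2\big(\|\E[x\psi(z)]\|^2-\|\E[z\psi(z)]\|^2\big)+2\|\E[xw^\top]\|^2\\
&\le-\tfrac K2\Theta-\eta\Delta+\big(\tfrac\eta2\Delta+\tfrac K2\Theta\big)+\tfrac\eta2\Delta=0.\qedhere
\end{align*}
\end{proof}

For the plan of Lemma \ref{lem:realize}, the projected problem is to maximize $J_0+J_1$ over self-couplings, where
\[
J_0=\E[u(x)u(z)]+2\|N\|^2,\qquad J_1=\E[u(x)\psi(z)^2]+2\|\E[x\psi(z)]\|^2.
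\]
Let $\varrho=\max_{\supp\mu}\|x\|$. Suppose we modify the self-coupling $x=z$ by exchanging two disjoint sets of mass $\beta$. Then $\E[u(x)u(z)]$ changes by at most $2\beta\varrho^4$, and $\|N-\Sigma\|\le4\beta\varrho^2$. Since $\|N\|,\|\Sigma\|\le\varrho^2$, the term $J_0$ decreases by at most $18\beta\varrho^4$. It remains to find $\psi$ satisfying \eqref{eq:psi} and an exchange that increases $J_1$ by more than this.

\paragraph{Atomless references.}
Choose $r_1<r_2$ such that $\{u\le r_1\}$ and $\{u\ge r_2\}$ have positive measure. Choose $H>0$ with $H^2(r_2-r_1)>18\varrho^4$, and then a set $S\subset\{u\le r_1\}$ with
\[
0<\mu(S)\le\min\{\eta/(4H^2),\ \mu(u\ge r_2)\}.
\]
Split $S$ into $d_0+2$ pieces of positive measure. Some nonzero linear combination $\psi$ of their indicators is orthogonal in $L^2(\mu)$ to all affine functions. Scale it so that $\|\psi\|_\infty=H$. Then $\E[z\psi(z)]=0$ and $\E\psi^2\le\eta/4$, so Lemma \ref{lem:reg} gives \eqref{eq:psi} with $K=0$.

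Exchange a piece on which $|\psi|=H$, of mass $\beta$, with a subset of $\{u\ge r_2\}$ of the same mass. The first term of $J_1$ increases by at least $\beta H^2(r_2-r_1)$. The second term was zero, so it does not decrease. Hence $\widetilde\gamma$ is not optimal.

\paragraph{Uniform references.}
Let $\mu$ be uniform on $n$ points, two of which satisfy $u(x_1)<u(x_2)$. Choose $H$ with $H^2(u(x_2)-u(x_1))>18\varrho^4$, and put $\psi=H(1_{\{x_1\}}-1/n)$. Let $\kappa$ be the smallest gap between distinct values of $u$ on the support. Since $\E[x\psi(z)]=\frac Hn\E[x\mid z=x_1]$, the left side of \eqref{eq:psi} is at most
\[
\frac{H^2}{n^2}\,\E[u(x)-u(z)\mid z=x_1]\le\frac{H^2}{n}\,\E|u(x)-u(z)|\le\frac{H^2}{n\kappa}\,\Theta.
\]
So \eqref{eq:psi} holds for large $K$. Exchanging $x_1$ and $x_2$, with $\beta=1/n$, increases $J_1$ by
\[
\Big(\frac{H^2}n\Big(1-\frac2n\Big)+\frac{2H^2}{n^2}\Big)(u(x_2)-u(x_1))=\beta H^2(u(x_2)-u(x_1)).
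\]
Again $\widetilde\gamma$ is not optimal.

\subsection{Part (3)}\label{app:three}
We record a computation that is also used in Appendix \ref{app:rigid}. Let $\mu=\delta_{x_0}+\tau\delta_{x_1}+\tau\delta_{x_2}$, with a gauge that vanishes on the diagonal, and write $C_{ij}=g_X(x_i,x_j)$. Let $\nu=\alpha+\tau(\rho_1+\rho_2)$, where $\alpha,\rho_1,\rho_2\in\Pf$ and $\supp\alpha$ is disjoint from $\supp(\rho_1+\rho_2)$.

Suppose $2\tau$ is at most the smallest atom of $\alpha$. Then a plan is determined by its rows $\sigma_1,\sigma_2$ at $x_1,x_2$. These are arbitrary probability measures on $\supp\nu$ with $\sigma_1+\sigma_2\le\rho_1+\rho_2$ outside $\supp\alpha$, so they range over a polytope independent of $\tau$. The remaining row is $\sigma_0=\alpha+\tau(\rho_1+\rho_2-\sigma_1-\sigma_2)$, and
\begin{align}
\frac F{2\tau}&=C_{01}g(\sigma_0,\sigma_1)+C_{02}g(\sigma_0,\sigma_2)+\tau C_{12}g(\sigma_1,\sigma_2)\label{eq:three}\\
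&=C_{01}g(\alpha,\sigma_1+\sigma_2)+(C_{02}-C_{01})g(\alpha,\sigma_2)+\tau G(\sigma_1,\sigma_2).\label{eq:three2}
\end{align}
Here $G$ is a polynomial independent of $\tau$, with Lipschitz constant bounded as long as the $C_{ij}$ are.

Now use the gauge $|\cdot-\cdot|^s$ and take
\[
(x_0,x_1,x_2)=(0,1,2),\qquad\alpha=\delta_0,\qquad\rho_1=\delta_2,\qquad\rho_2=\tfrac12(\delta_{-3}+\delta_5).
\]
The first two terms of \eqref{eq:three2} are $\int|y|^sd(\sigma_1+\sigma_2)$ and $(2^s-1)\int|y|^sd\sigma_2$. They are maximal exactly when $\sigma_1+\sigma_2=\rho_1+\rho_2$ and $\sigma_2=\rho_2$, respectively. By Lemma \ref{lem:sharp}, for small $\tau$ the unique optimal plan has rows $\alpha,\rho_1,\rho_2$.

Its projection fixes $0$ and interchanges $1$ and $2$. The projected measure is therefore $\mu$, and the projected plan has cost $4\tau(2^s-1)^2>0$. Normalizing the masses completes the proof. \qed

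\section{Proof of Theorem \ref{thm:rigid}}\label{app:rigid}

Distances and diameters of measures refer to their supports.

\subsection{Part (1)}

\begin{lemma}\label{lem:compare}
Let the rule be admissible for three-point references on the line. Suppose $\alpha,\rho\in\Pf$ and $y\in\R^d$ satisfy
\[
\max_{\supp\alpha}g[\alpha]<\min_{\supp\rho\cup\{y\}}g[\alpha],\qquad\dist(y,\rho)>\diam\rho.
\]
If $g(\alpha,\rho)>g(\alpha,y)$, then $h(b(\alpha),b(\rho))\ge h(b(\alpha),y)$. The same holds with both inequalities reversed.
\end{lemma}
\begin{proof}
Use the setting of Appendix \ref{app:three} with $(x_0,x_1,x_2)=(0,-1,1+\varepsilon)$, $\rho_1=\delta_y$ and $\rho_2=\rho$. Then $C_{01}=1$ and $C_{02}=(1+\varepsilon)^s$. By the first hypothesis, $g(\alpha,\sigma_1+\sigma_2)$ is maximal exactly when $\sigma_1+\sigma_2=\rho+\delta_y$. By \eqref{eq:three2} and Lemma \ref{lem:sharp}, we can fix $\tau$ so that all optimal plans lie in this face, for all small $\varepsilon>0$.

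On this face $\sigma_0=\alpha$, and
\[
\sigma_1=\tfrac12(\rho+\delta_y-\zeta),\qquad\sigma_2=\tfrac12(\rho+\delta_y+\zeta),\qquad\zeta=\int\theta(z)(\delta_z-\delta_y)\,d\rho(z),
\]
where $\theta:\supp\rho\to[-1,1]$ is arbitrary. By \eqref{eq:three},
\[
\frac F{2\tau}=\text{const}+\frac{C_{02}-1}2\,g(\alpha,\zeta)+\frac{\tau C_{12}}4\,Q(\theta),
\]
where
\[
Q(\theta):=-g(\zeta,\zeta)=\iint\big(g(z,y)+g(z',y)-g(z,z')\big)\theta(z)\theta(z')\,d\rho(z)\,d\rho(z').
\]
By the second hypothesis, the kernel in parentheses is at least some $\kappa>0$ on $\supp\rho\times\supp\rho$. With $\bar\theta=\int\theta\,d\rho$, it follows that
\[
Q(\pm1)-Q(\theta)\ge\kappa(1-\bar\theta^2)\ge\kappa(1-|\bar\theta|)=\kappa\min_\pm\|\theta\mp1\|_{L^1(\rho)}.
\]
The term $g(\alpha,\zeta)$ is linear in $\theta$, and its coefficient tends to $0$ with $\varepsilon$. So, for small $\varepsilon$, only $\theta\equiv1$ and $\theta\equiv-1$ can be maximizers. The value at the former minus the value at the latter is $(C_{02}-1)(g(\alpha,\rho)-g(\alpha,y))$.

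Thus the optimal plan is unique. Its rows $(\sigma_1,\sigma_2)$ are $(\delta_y,\rho)$ if $g(\alpha,\rho)>g(\alpha,y)$, and $(\rho,\delta_y)$ if $g(\alpha,\rho)<g(\alpha,y)$. By admissibility, interchanging the images of $x_1$ and $x_2$ after projection cannot increase $F$. This says that
\[
2\tau(C_{02}-1)\big(h(b(\alpha),b(\sigma_2))-h(b(\alpha),b(\sigma_1))\big)\ge0.\qedhere
\]
\end{proof}

We now prove the following claim. \emph{Suppose that $D:=\dist(\alpha,\rho)>\max(3\diam\alpha,2\diam\rho)$, and that}
\begin{equation}\label{eq:hyp}
h(b(\alpha),y)=g(\alpha,y)\quad\text{whenever }\dist(y,\alpha)>2\diam\alpha.
\end{equation}
\emph{Then $h(b(\alpha),b(\rho))=g(\alpha,\rho)$.}

We have $g[\alpha]\le(\diam\alpha)^s$ on $\supp\alpha$ and $g[\alpha]\ge D^s$ on $\supp\rho$. Choose $a\in\supp\alpha$ and $z\in\supp\rho$, and consider the ray $\{a+t(a-z):t\ge0\}$. Each of its points is at distance at least $D$ from $z$, and hence at distance more than $\diam\rho$ from $\supp\rho$.

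For every $r>(3\diam\alpha)^s$, the intermediate value theorem gives a point $y_r$ on the ray with $g(\alpha,y_r)=r$. Lemma \ref{lem:compare} applies to $\alpha,\rho,y_r$. Some point of $\supp\alpha$ is at distance at least $r^{1/s}$ from $y_r$, so $\dist(y_r,\alpha)>2\diam\alpha$. By \eqref{eq:hyp}, $h(b(\alpha),y_r)=r$. Since $g(\alpha,\rho)\ge D^s>(3\diam\alpha)^s$, we may let $r$ tend to $g(\alpha,\rho)$ from both sides. This proves the claim.

If $\alpha$ is a Dirac mass, \eqref{eq:hyp} holds by the definition of a rule. The claim then gives $h(y,b(\rho))=g(y,\rho)$ whenever $\dist(y,\rho)>2\diam\rho$. By symmetry of $h$, this is \eqref{eq:hyp} for an arbitrary measure. A second application of the claim proves part (1).

\subsection{Part (2)}
Write $b(\rho)=m'+w_\rho$, with $m'\in\R^d$ and $w_\rho\perp\R^d$. For all $y\in\R^d$ outside a bounded set, part (1) gives
\[
\|m'-y\|^2+\|w_\rho\|^2=\|m_\rho-y\|^2+\Var(\rho).
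\]
Hence $m'=m_\rho$ and $\|w_\rho\|^2=\Var(\rho)$. For well-separated $\alpha,\rho$, part (1) now reads $\|w_\alpha-w_\rho\|^2=\|w_\alpha\|^2+\|w_\rho\|^2$, so $w_\alpha\perp w_\rho$.

For a unit vector $e$, the measures $\frac12(\delta_{5je}+\delta_{(5j+1)e})$, $j\in\mathbb N$, are pairwise well separated and have positive variance. They give infinitely many nonzero orthogonal vectors in $Z$.

\subsection{Part (3)}
Let $\gamma$ be optimal for GW or PGW, and let $x\ne x'$ be atoms of $\gamma_X$. Suppose that $\gamma_x$ and $\gamma_{x'}$ both charge two points $y\ne y'$. Put $\zeta=(\delta_x-\delta_{x'})\otimes(\delta_y-\delta_{y'})$. For small $\varepsilon$, the plans $\gamma\pm\varepsilon\zeta$ have the same marginals as $\gamma$, and
\[
\tfrac12\big(F(\gamma+\varepsilon\zeta)+F(\gamma-\varepsilon\zeta)\big)=F(\gamma)+4\varepsilon^2\|x-x'\|^2\|y-y'\|^2>F(\gamma).
\]
This contradicts optimality. So either $\gamma_x\ne\gamma_{x'}$, or both are the same Dirac mass. In both cases, \eqref{eq:corr} gives
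\[
\|b(\gamma_x)-b(\gamma_{x'})\|^2=\hat g_\gamma(x,x').
\]
This identity also holds for $x=x'$. Proposition \ref{pro:avg}(2) and Lemma \ref{lem:pull} now show that $x\mapsto b(\gamma_x)$ is optimal. \qed

\end{document}
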